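# Twice the Radius: An Edit-Size Threshold for Projected Distillation with Calibrated or Product Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected distillation trains a student on corrections of its own attempts, and its regret bound favors the smallest corrections. We ask how small they can be. We study a single problem with binary responses of length $n$, each within $r$ substitutions of a correct response, where $n/r$ is large. For two families of students, the worst-case threshold is $2r$.

Fix $\kappa<2$. On a random correct set, no projector limited to $\kappa r$ edits lifts an initially uniform student much above chance within $\exp(r(n/r)^{\Omega(1)})$ rounds. This assumes that the student is calibrated and comes from a fixed class of bounded capacity, but allows any architecture. For product students fitted by maximum likelihood the failure is permanent, and only the mean edit in each round needs to be bounded. Conversely, on every such correct set, edits of size $2r+1$ give best-iterate error $n/M$ after $M$ rounds, provided the fit preserves the mean distance to a reference answer. Both families contain such students.

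It follows that the drift term of Deshmukh et al. (2026) is attained with constant one under minimal edits, when its constants are taken over the tokens and prefixes that its proof uses. On the same instance, edits about twice as large remove it. The results do not cover their contrastive loss.

## 1 Introduction

A student that never solves a problem can still learn from a teacher who repairs its attempts. Deshmukh et al. (2026) propose making each repair as small as possible and recomputing it as the student changes. For horizon $H$ and mean edit size $m$, their Theorem 1 gives

$$
\min_{i\le M}\,[J^\star-J(\pi_i)]\;\le\;H\Delta_{\max}(\tilde\varepsilon+\tilde\gamma_M)+\eta mH. \tag{1}
$$

Here $\Delta_{\max}$ bounds the optimality gap of a token, $\tilde\varepsilon+\tilde\gamma_M$ is the student's mean token disagreement with the corrections, and $\eta$ measures how much one edit changes the expected gap. The last term, called drift, persists however long training runs.

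One might hope to remove the drift by a better analysis, a richer student, or a cleverer choice among the nearly minimal corrections. We show that, for the students studied here, none of these suffices until the edits reach about twice the minimum.

The obstacle is that a repair adds noise. If correct responses are scattered at random, reaching one takes about $r$ edits at unpredictable positions. Those edits move the attempt $r$ steps away from whichever answer the student was approaching. The projector must spend another $r$ edits just to recover that ground. For general students, the same factor comes from a square root in the spectrum of small subsets of the hypercube.

**Our contributions.**

1. We prove a lower bound against every projector capped at $\kappa r$ edits, $\kappa<2$. It holds for calibrated students of bounded capacity that start with high entropy (Theorem 1).
2. For product students with enough initial entropy, we show that the failure is permanent, even when only the mean edit per round is bounded (Theorem 2).
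3. We give a projector that succeeds with $2r+1$ edits, or with any mean budget above $2r$, when the fit preserves the mean distance to a reference answer (Theorem 3).
4. We show that (1), with the constants its proof uses, is asymptotically exact under minimal edits (Corollary 4).

## 2 Related Work

**Learning from corrections.** Bound (1) adapts the DAgger analysis of Ross et al. (2011). Lin and Han (2026) and Yakovleva et al. (2026) also train on minimal edits and report empirical gains. Joshi et al. (2025) show that maximum likelihood can fail on correct demonstrations. Their counterexamples use a fixed demonstrator and have no edit budget.

**Closest work.** Deshmukh et al. (2026) prove only upper bounds. Misra et al. (2026) show that a user's edits contract the policy toward an optimum. They assume a balance equation and a positive probability of reaching the optimal response from every attempt. Gillman et al. (2024) stabilize retraining with a correction that mixes in the target distribution. Both kinds of correction may move a response arbitrarily far. We know of no earlier lower bound on the edit size that retraining needs.

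**Tools.** Our correct set is the standard random dominating set (Alon and Spencer, 2016, Chapter 1). Lemma 1 uses the coloring argument of Janson (2004). Lemma 2 is a simple version of known bounds on close pairs in small sets, initiated by Kahn, Kalai and Linial (1988) and sharpened by Kirshner and Samorodnitsky (2019). Weighing progress against a covering radius, as in Theorem 3, also appears in Moser and Scheder (2011). The feature students below use histogram binning (Zadrozny and Elkan, 2001), and the product update is that of Baluja (1994).

## 3 Projected Distillation with an Edit Budget

**Setup.** Responses lie in $\Omega=\{0,1\}^n$, with Hamming distance $d$. The correct set $\mathcal C\subseteq\Omega$ has *radius at most $r$* if $d(y,\mathcal C)\le r$ for every $y$. A policy $\pi$ is a distribution on $\Omega$, and its accuracy is $\pi(\mathcal C)$.

Fix $1\le\kappa<2$ and $0<\gamma<2/\kappa-1$. For integers $n,r\ge1$, put

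$$
N=\frac nr,\qquad T=rN^\gamma,\qquad \rho=\Big(\frac{1+\ln N}{N}\Big)^r .
$$

The lower bounds assume $N\ge N_0(\kappa,\gamma)$. Asymptotics are as $N\to\infty$, uniformly in $r$. The uniform policy has accuracy at least $(eN)^{-r}$ on any set of radius at most $r$, so $\rho$ is essentially the chance level.

**Projection.** In round $i$ an attempt $y\sim\pi_i$ is mapped to a correction $y^+\in\mathcal C$. The projector may randomize and may know $\mathcal C$, the student and the whole history. Every attempt receives a target, which may be the attempt itself if it is correct.

**Calibrated students.** The training distribution $q_i$ is any mixture of the laws of $y^+$ in rounds $1,\dots,i$. This covers online refresh, data aggregation and a frozen pool. The *calibration error* of the fitted policy $\nu=\pi_{i+1}$ is

$$
\delta_i=\sup_h\big|\mathbb E_{y\sim\nu}\,h(\nu(y))-\mathbb E_{y\sim q_i}\,h(\nu(y))\big|,
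$$

where $h:[0,1]\to[0,1]$ satisfies $|h(u)-h(v)|\le|\ln u-\ln v|$ for $u,v>0$. A calibrated student thus finds its own samples as likely as its training targets.

The *capacity* of a class $\Pi$ is the logarithm of the number of distinct level sets $\{y:\pi(y)>u\}$, over $\pi\in\Pi$ and $u\ge0$. A network stored in $b$ bits has capacity at most $b+n+1$.

The main example is a *feature student*. Take any finite family $\Phi$ of maps $\phi:\Omega\to\{1,\dots,K\}$. Let $\Pi$ contain every policy that depends on $y$ only through some $\phi\in\Phi$. Its capacity is at most $D=K+\ln|\Phi|$.

For a given $\phi$, maximum likelihood spreads the $q_i$-mass of each cell $\phi^{-1}(j)$ uniformly over that cell. Hence $\delta_i=0$, however $\phi$ was chosen. If the fit uses $B$ fresh samples, apply Hoeffding's inequality to all unions of cells. This gives $\delta_i\le\sqrt{(D+\ln(2/\epsilon))/(2B)}$ with probability at least $1-\epsilon$.

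**Product students.** The policy $\pi_p$ draws independent tokens with means $p\in[0,1]^n$. It is updated by

$$
p_{i+1}=(1-\alpha_i)p_i+\alpha_i\,\mathbb E[y^+],\qquad \alpha_i\in[0,1]. \tag{2}
$$

Maximum likelihood on the latest corrections is $\alpha_i=1$, and on all corrections so far it is $\alpha_i=1/i$. These students need not be calibrated. Their *spread* is

$$
\Gamma(p)=\min_{v\in\Omega}\mathbb E_{y\sim\pi_p}\,d(y,v)=\sum_t\min(p_t,1-p_t).
$$

## 4 A Threshold Analysis of Edit Size

### 4.1 RQ1: Can a rich student learn from nearly minimal edits?

**Theorem 1 (Calibrated students stay near chance).** *Fix a class $\Pi$ of capacity at most $e^T$ and a response $z\in\Omega$. There is a correct set $\mathcal C\ni z$ of radius at most $r$ with the following property. If every correction changes at most $\kappa r$ tokens and $\pi_1,\dots,\pi_M\in\Pi$, then*

$$
\pi_M(\mathcal C)\le 2\rho+h_1+(M+1)e^{-T}+2\sum_{i<M}\delta_i ,
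$$

*where $h_1$ is the mass that $\pi_1$ puts on responses of probability above $e^{-4T}$.*

The uniform policy has $h_1=0$. From that start, an exactly calibrated student has accuracy at most $3\rho$ for $e^{T/2}$ rounds. This holds even if $\Pi$ contains the perfect policy that always outputs $z$.

### 4.2 RQ2: Can occasional large edits help a product student?

**Theorem 2 (Product students stay near chance forever).** *There are $c_0,c_1>0$, depending only on $\kappa$ and $\gamma$, such that the set $\mathcal C$ of Theorem 1 can be chosen to satisfy the following as well. Suppose $\mathbb E\,d(y,y^+)\le\kappa r$ in every round and $\Gamma(p_1)\ge c_0r\ln N$. Then under (2), for every $i$,*

$$
\Gamma(p_{i+1})\ge\min\{\Gamma(p_i)+c_1r\alpha_i,\;T\}, \tag{3}
$$

$$
\pi_i(\mathcal C)\le4\rho,\qquad \mathbb E_{y\sim\pi_i}\,d(y,\mathcal C)\ge(1-o(1))r. \tag{4}
$$

*Suppose instead that $\Gamma(p_1)\ge T$ and that (2) uses one sampled correction in place of $\mathbb E[y^+]$, with $\alpha_i=\alpha\le c_1/(2n^3)$. Then (4) holds for all $i\le M$ with probability at least $1-Me^{-n}$.*

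By (3), correct targets can push the student away from a solution. Take a student with spread $c_0r\ln N$ whose most likely response is correct. Repeated refitting drives it to mean distance at least $rN^\gamma$ from every response. By (4), $r$ is also the typical size of a minimal edit throughout training.

### 4.3 RQ3: How large an edit is enough?

Fix a reference answer $z\in\mathcal C$ and $\omega\in(0,1]$. The *anchored projector* leaves correct attempts unchanged. For a wrong attempt, it draws $j=r+1$ with probability $\omega$ and $j=r$ otherwise. It copies $j$ tokens from $z$ at positions where the attempt differs from $z$, or all of them if fewer remain. It then applies a minimal correction.

**Theorem 3 (Just over twice the radius suffices).** *Let $\mathcal C$ be any set of radius at most $r$. The anchored projector changes at most $2r+1$ tokens, and at most $2r+\omega$ in expectation. If each fit satisfies $\mathbb E_{y\sim\pi_{i+1}}d(y,z)=\mathbb E\,d(y^+,z)$ for the corrections of round $i$, then*

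$$
\sum_{i\ge1}\big(1-\pi_i(\mathcal C)\big)\le n/\omega .
$$

The hypothesis holds for product students with $\alpha_i=1$. It also holds for feature students fitted to the latest round, provided each $\phi\in\Phi$ determines $d(\cdot,z)$. Any family can be refined to have this property by multiplying $K$ by $n+1$. The lower and upper bounds therefore apply to the same correct set, student and fitting rule.

**Edit regimes.** For constant $r$, take $\kappa=2-1/r$. Then a cap of $2r-1$ edits fails and a cap of $2r+1$ succeeds. For $r$ a small constant fraction of $n$, the accuracy in Theorem 1 is exponentially small in $n$, and both the number of rounds and the allowed capacity are exponentially large.

### 4.4 RQ4: Can the drift term be improved?

The proof of (1) uses $\Delta_{\max}$ only for tokens that the student can emit. It uses $\eta$ only for pairs of equally long prefixes of attempts and corrections. We take both constants over these ranges, which can only make (1) stronger.

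**Corollary 4 (The drift is attained, and larger edits remove it).** *Let $0<\eta\le1/(2r)$ and $H/n\to\infty$. There is a token MDP with prefix sensitivity $\eta$ in which the product class contains an optimal policy and the following hold. The student starts uniform and is refitted with $\alpha_i=1$.*

*(a) Under every projector with mean Hamming edit at most $\kappa r$ in each round, every iterate has regret at least $(1-o(1))\,2\eta rH$.*

*(b) Under minimal edits, the right side of (1), with constants taken as above, is at most $(1+o(1))\,2\eta rH$. Its first term is $o(\eta rH)$.*

*(c) Under the anchored projector with $\omega=1$, the best of $M$ iterates has regret at most $2\eta rHn/M$.*

## 5 Conclusion

For the calibrated and product students studied here, the worst-case edit budget for learning is twice the radius of the correct set. Below that budget, choosing among the nearby correct targets does not help. Just above it, spending half the edits on moving toward one fixed answer is enough.

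**Limitations and future work.** The hard correct set is random, and natural tasks may have structure that a student can exploit. We treat one problem at a time and say nothing about retention, contrastive losses, or schemes that discard attempts. A cap of exactly $2r$ remains open.

Theorem 1 needs calibration, since a student that memorizes one correction is immediately correct. It also needs a cap on every edit. Returning $z$ on a $1/n$ fraction of wrong attempts adds at most one to the mean edit, and a student with the feature $\mathbf 1\{y=z\}$ accumulates that mass.

## Appendix A Proofs

Write $V_j$ for the size of a Hamming ball of radius $j$. We have $N^r\le V_r$ and $n\le(2N)^r$, and $V_j\le N^{O(r)}$ whenever $j=O(r)$. Since $T/(r\ln N)\to\infty$, every quantity bounded by $N^{O(r)}$ is $o(e^T)$. Inner products and norms use counting measure.

Let $k=\lfloor\kappa r\rfloor$, and define the symmetric operator

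$$
(Ag)(y)=\sum_{c:\,d(y,c)\le k}g(c).
$$

### A.1 The correct set is random and local

Form $R\subseteq\Omega$ by including each response independently with probability $s=(\ln V_r)/V_r$. Put

$$
\mathcal C=R\cup\{y:d(y,R)>r\}.
$$

This set has radius at most $r$. Whether $y\in\mathcal C$ depends only on $R$ within distance $r$ of $y$, and

$$
2^{-n}\le s\le\Pr[y\in\mathcal C]\le s+e^{-sV_r}=\frac{1+\ln V_r}{V_r}\le\frac{1+r\ln N}{N^r}\le\rho .
$$

**Lemma 1 (Local concentration).** *Let each $X_y\in\{0,1\}$ be determined by $R$ within distance $\ell$ of $y$, with $\mathbb EX_y\le\mu$. For fixed weights $0\le w_y\le W$ and $t>0$,*

$$
\Pr\Big[\sum_yw_yX_y>2\mu\sum_yw_y+V_{2\ell}Wt\Big]\le e^{-t}.
$$

*Proof.* Greedy coloring splits $\Omega$ into $\chi=V_{2\ell}$ classes, each with pairwise distances above $2\ell$. The variables within a class are independent. Let $S_j$ be the weighted sum over class $j$. Hölder's inequality and the bound $e^x-1\le2x$ on $[0,1]$ give

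$$
\mathbb E\exp\frac{\sum_jS_j}{\chi W}\le\prod_j\big(\mathbb Ee^{S_j/W}\big)^{1/\chi}\le\exp\frac{2\mu\sum_yw_y}{\chi W}.
$$

Apply Markov's inequality. ∎

### A.2 Small sets have few close pairs

**Lemma 2 (Spectral bound).** *Let $\theta=(1+\gamma)\kappa/2$ and $\lambda=(240N^\theta)^r$. For all $f,g:\Omega\to\mathbb R$,*

$$
\langle f,Ag\rangle\le\lambda\|f\|_2\|g\|_2+2V_ke^{-8T}\|f\|_1\|g\|_1 .
$$

*Proof.* For $\xi\in\{\pm1\}^n$, let $\hat f(\xi)=\sum_yf(y)\prod_t\xi_t^{y_t}$. With $\xi$ uniform,

$$
\langle f,Ag\rangle=\mathbb E\big[P(\xi)\hat f(\xi)\hat g(\xi)\big],\qquad P=\sum_{j\le k}e_j,
$$

where $e_j(\xi)$ is the coefficient of $\zeta^j$ in $\prod_t(1+\zeta\xi_t)$.

Put $L=4\sqrt{nT}=4rN^{(1+\gamma)/2}$. By Hoeffding's inequality, $|\sum_t\xi_t|>L$ has probability at most $2e^{-8T}$. On that event, use $|P|\le V_k$, $|\hat f|\le\|f\|_1$ and $|\hat g|\le\|g\|_1$. This gives the second term.

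Otherwise, for complex $\zeta$ with $|\zeta|=r/L$,

$$
\prod_t|1+\zeta\xi_t|^2=\prod_t\big(1+|\zeta|^2+2\xi_t\operatorname{Re}\zeta\big)\le\exp\Big(\frac{r^2}{16T}+2r\Big)\le e^{4r}.
$$

Cauchy's estimate gives $|e_j(\xi)|\le e^{2r}(L/r)^j$. Summing over $j\le k$,

$$
|P|\le2e^{2r}(L/r)^k\le2e^{2r}16^rN^{\theta r}\le\lambda .
$$

Cauchy–Schwarz and Parseval give the first term. ∎

The condition $\gamma<2/\kappa-1$ says exactly that $\theta<1$. Hence, for large $N$,

$$
\rho\lambda=\big(240(1+\ln N)N^{\theta-1}\big)^r\le\tfrac14 . \tag{5}
$$

### A.3 One set serves both lower bounds

Fix $\beta$ with $\gamma<\beta<2/\kappa-1$, so that $\beta<1$. Put $\varepsilon=(\ln N)^{-1/2}$.

Given a center $v\in\Omega$, consider an edit from $y$ to $c$. Let $a$ count the changed positions at which $y$ disagreed with $v$. Let $b$ count the changed positions at which it agreed. Then

$$
d(y,c)=a+b,\qquad d(c,v)-d(y,v)=b-a .
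$$

Define the exceptional sets

$$
E=\{y:d(y,\mathcal C)\le(1-\varepsilon)r\},
$$

$$
E_v=\{y:d(y,v)\le rN^\beta\text{ and some }c\in\mathcal C\text{ has }\beta a+b\le(1-\varepsilon)r\}.
$$

**Lemma 3 (Pseudorandomness).** *For a suitable $c_0$, there is a set $\mathcal C\ni z$ of radius at most $r$ with the following properties.*

*(i) For all level sets $U,U'$ of $\Pi$,*

$$
\langle\mathbf 1_U,A\mathbf 1_{\mathcal C\cap U'}\rangle\le2\rho\langle\mathbf 1_U,A\mathbf 1_{U'}\rangle+\tfrac14e^{2T},\qquad|\mathcal C\cap U|\le2\rho|U|+\tfrac14e^{2T}.
$$

*(ii) Every $p$ with $\Gamma(p)\ge c_0r\ln N$ satisfies $\pi_p(\mathcal C)\le4\rho$, $\pi_p(E)=o(1)$ and $\pi_p(E_v)=o(1)$, uniformly in $p$ and $v$.*

*Proof.* For (i), apply Lemma 1 to $X_c=\mathbf 1_{\mathcal C}(c)$ with $\ell=r$ and $t=4e^T$. Use the weights $\mathbf 1_{U'}(c)(A\mathbf 1_U)(c)$ for the first inequality and $\mathbf 1_U(c)$ for the second. Both are at most $V_k$, and $4V_{2r}V_ke^T\le e^{2T}/4$. There are at most $2\exp(2e^T)$ inequalities, so (i) fails with probability at most $2\exp(-2e^T)\le e^{-n}$.

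For (ii), fix $y$ and $v$ with $d(y,v)\le rN^\beta$. The number of responses $c$ with $\beta a+b\le(1-\varepsilon)r$ is at most

$$
\sum_{\beta a+b\le(1-\varepsilon)r}\frac{(rN^\beta)^a}{a!}\cdot\frac{(rN)^b}{b!}\le e^{2r}N^{(1-\varepsilon)r}.
$$

The terms with $a=0$ also bound $V_{\lfloor(1-\varepsilon)r\rfloor}$. Therefore $\Pr[y\in E]$ and $\Pr[y\in E_v]$ are at most

$$
\mu=\rho e^{2r}N^{(1-\varepsilon)r}=\big(e^2(1+\ln N)e^{-\sqrt{\ln N}}\big)^r=o(1).
$$

Since $\beta a+b\le r$ implies $a+b\le r/\beta$, membership in $\mathcal C$, $E$ or $E_v$ is determined by $R$ within distance $\ell=r+\lceil r/\beta\rceil$.

Let $Q=\lceil n/\rho\rceil$, and round $p$ to a point $p'$ whose coordinates are multiples of $1/Q$. Then $\|p-p'\|_1\le\rho$. So $\pi_p$ and $\pi_{p'}$ are within $\rho$ in total variation, and $\Gamma(p')\ge c_0r\ln N-1$. Consequently

$$
\max_y\pi_{p'}(y)\le e^{-\Gamma(p')}\le W:=eN^{-c_0r}.
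$$

Apply Lemma 1 with weights $\pi_{p'}(y)$ to every such grid point and each of the $2^n+2$ sets. Take

$$
t=n+\ln\big((Q+1)^n(2^n+2)\big)\le N^{O(r)}.
$$

For $c_0$ large enough, $V_{2\ell}Wt\le N^{-r}\le\rho$. Except with probability $e^{-n}$, we obtain $\pi_p(\mathcal C)\le4\rho$ and $\pi_p(E),\pi_p(E_v)\le2\mu+2\rho$ for all admissible $p$.

The total failure probability is at most $2e^{-n}$. This is less than $2^{-n}\le\Pr[z\in\mathcal C]$, so a set with all the required properties exists. ∎

### A.4 Calibration prevents the student from concentrating

*Proof of Theorem 1.* Let $\tau=e^{-3T}$ and $\psi(u)=u/(u+\tau)$. For $\pi\in\Pi$, put $f_\pi(y)=\psi(\pi(y))$ and

$$
\Psi(\pi)=\mathbb E_\pi f_\pi,\qquad G(\pi)=\mathbb E_\pi[f_\pi(1-f_\pi)].
$$

The potential $\Psi$ is a smoothed version of the mass on responses of probability above $\tau$. Directly from the definitions,

$$
\pi(1-f_\pi)=\tau f_\pi,\qquad G(\pi)=\tau\|f_\pi\|_2^2,\qquad\|f_\pi\|_1\le1/\tau . \tag{6}
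$$

Also $f_\pi=\int_0^1\mathbf 1\{f_\pi>u\}\,du$ is an average of indicators of level sets. The inequalities of Lemma 3(i) therefore extend to these functions.

*Step 1: a correction rarely gains likelihood.* Let $\pi,\nu\in\Pi$ and $y\sim\pi$. Let $y^+\in\mathcal C$ lie within distance $k$ of $y$. Then

$$
\begin{aligned}
\mathbb E\big[(1-f_\pi(y))f_\nu(y^+)\big]
&\le\tau\langle f_\pi,A(\mathbf 1_{\mathcal C}f_\nu)\rangle &&\text{by (6)}\\
&\le2\rho\tau\langle f_\pi,Af_\nu\rangle+\tfrac14e^{-T} &&\text{by Lemma 3(i)}\\
&\le2\rho\lambda\sqrt{G(\pi)G(\nu)}+4\rho V_ke^{-5T}+\tfrac14e^{-T} &&\text{by Lemma 2 and (6)}\\
&\le\tfrac14\big(G(\pi)+G(\nu)\big)+\tfrac12e^{-T} &&\text{by (5).}
\end{aligned}
$$

*Step 2: the losses offset the gains.* Let $\nu=\pi_{i+1}$. Draw a round $I\le i$ using the mixture weights of $q_i$, and draw $(y,y^+)$ from that round. Put

$$
X=f_{\pi_I}(y),\quad Y=f_\nu(y^+),\quad \mathsf{Gain}=\mathbb E[(1-X)Y],\quad\mathsf{Loss}=\mathbb E[X(1-Y)].
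$$

The quantity $(1-X)Y+X(1-Y)$ is a convex combination of $1-X$ and $X$, so it is at least $X(1-X)$. By symmetry it is also at least $Y(1-Y)$.

Both $\psi$ and $\psi(1-\psi)$ are admissible test functions for calibration, because $\psi$ is a logistic function of $\ln u$. Hence

$$
\mathbb E\,G(\pi_I)\le\mathsf{Gain}+\mathsf{Loss},\qquad G(\nu)\le\mathsf{Gain}+\mathsf{Loss}+\delta_i .
$$

Averaging Step 1 over $I$ gives

$$
\mathsf{Gain}\le\tfrac12(\mathsf{Gain}+\mathsf{Loss})+\tfrac14\delta_i+\tfrac12e^{-T}.
$$

Thus $\mathbb EY-\mathbb EX=\mathsf{Gain}-\mathsf{Loss}\le\delta_i/2+e^{-T}$. Calibration also gives $\Psi(\nu)\le\mathbb EY+\delta_i$, so

$$
\Psi(\pi_{i+1})\le\max_{j\le i}\Psi(\pi_j)+2\delta_i+e^{-T}.
$$

Since $\Psi(\pi_1)\le h_1+e^{-T}$, induction yields

$$
\Psi(\pi_M)\le h_1+Me^{-T}+2\sum_{i<M}\delta_i .
$$

*Step 3: accuracy requires concentration.* By (6) and Lemma 3(i), every $\pi\in\Pi$ satisfies

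$$
\pi(\mathcal C)=\sum_{c\in\mathcal C}\big(\pi(c)f_\pi(c)+\tau f_\pi(c)\big)\le\Psi(\pi)+2\rho+\tfrac14e^{-T}.
$$

Combining this with Step 2 proves the theorem. ∎

### A.5 Repairs push a product student away from every response

*Proof of Theorem 2.* Put $c_1=2-(1+\beta)\kappa$, which lies in $(0,1)$. Let $F_v(p)=\mathbb E_{y\sim\pi_p}d(y,v)$. This is affine in $p$, and $F_v(\mathbb E[y^+])=\mathbb E\,d(y^+,v)$.

Suppose $\Gamma(p)\ge c_0r\ln N$ and $F_v(p)\le T+2r$. By Markov's inequality, $d(y,v)>rN^\beta$ has probability at most $(N^\gamma+2)/N^\beta=o(1)$. By Lemma 3(ii), $y\in E_v$ also has probability $o(1)$. Outside these two events, every correct response has $\beta a+b>(1-\varepsilon)r$.

Taking $a,b$ for the edit from $y$ to $y^+$, we get $\mathbb E[\beta a+b]\ge(1-o(1))r$. Therefore

$$
(1-\beta)\,\mathbb E[b-a]=2\,\mathbb E[\beta a+b]-(1+\beta)\,\mathbb E[a+b]\ge(c_1-o(1))r .
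$$

Since $0<1-\beta<1$, for large $N$ this gives

$$
\mathbb E\,d(y^+,v)\ge F_v(p)+c_1r. \tag{7}
$$

Now suppose $\Gamma(p_i)\ge c_0r\ln N$. If $F_v(p_i)\le T+2r$, then (7) gives $F_v(p_{i+1})\ge\Gamma(p_i)+c_1r\alpha_i$. Otherwise $F_v(p_{i+1})\ge F_v(p_i)-\kappa r>T$. Minimizing over $v$ proves (3).

Because $T\ge c_0r\ln N$, the hypothesis on $\Gamma$ persists by induction. Lemma 3(ii) then gives (4).

For the sampled update, stop the process when $\Gamma(p_i)<T-1$ first occurs. Until then (4) holds, and (7) is available. Fix $v$ and put

$$
Z_i=\exp\big(-2n(F_v(p_i)-T)\big),
$$

so that $Z_1\le1$. The increment $\Delta=F_v(p_{i+1})-F_v(p_i)$ satisfies $|\Delta|\le\alpha n$, and hence $2n|\Delta|\le1$.

If $F_v(p_i)>T+2r$, then $Z_{i+1}\le1$. Otherwise, (7) and the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$ give

$$
\mathbb E[e^{-2n\Delta}\mid\text{past}]\le1-2n\alpha c_1r+4\alpha^2n^4\le1 .
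$$

The stopped process therefore has expectation at most $M$ at round $M$. Stopping forces $Z_i>e^{2n}$ for some $v$. By Markov's inequality and a union bound, stopping by round $M$ has probability at most $2^nMe^{-2n}\le Me^{-n}$. ∎

### A.6 Anchoring makes steady progress

*Proof of Theorem 3.* The projector changes at most $j+r$ tokens, which gives both bounds on the edit size.

Let $y$ be a wrong attempt. If $d(y,z)\le j$, then $y^+=z$, and the distance to $z$ falls by at least $1\ge j-r$. Otherwise, copying lowers the distance by $j$ and the repair raises it by at most $r$. In both cases the expected decrease is at least $\omega$. Hence

$$
\mathbb E_{\pi_{i+1}}d(\cdot,z)\le\mathbb E_{\pi_i}d(\cdot,z)-\omega\big(1-\pi_i(\mathcal C)\big).
$$

Sum over $i$ and use $0\le d\le n$. ∎

### A.7 The regret bound is attained

*Proof of Corollary 4.* Take $\mathcal C$ from Theorem 2. Write $y\in\Omega$ as the tokens $(1,y_1),\dots,(n,y_n)$, followed by $H-n$ copies of a token $\circ$. The student draws $y$ from a product policy and then emits $\circ$ deterministically. A response is accepted when it has this form and $y\in\mathcal C$.

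Deshmukh et al. count insertions and deletions. Because the tokens carry their positions, that count is twice the Hamming distance for any two such prefixes of equal length.

After a well-formed $y$, each $\circ$ earns $1-2\eta\,d(y,\mathcal C)$, and each copy of a further token $\star$ earns $1$. All other decisions earn zero. Thus $J^\star=H-n$, and the product policy concentrated on $z$ attains it.

The student's first $n$ tokens have optimality gap zero. Each later token has gap $2\eta\,d(y,\mathcal C)$. This gap is $\eta$-Lipschitz in the edit count, is at most $2\eta r$, and vanishes along every correction. Moreover,

$$
J^\star-J(\pi)=2\eta(H-n)\,\mathbb E_{y\sim\pi}\,d(y,\mathcal C). \tag{8}
$$

The uniform policy has spread $n/2\ge c_0r\ln N$, so (4) and (8) give (a).

For (b), minimal edits have $m\le2r$. Student and projector agree on the last $H-n$ tokens, so $\tilde\varepsilon+\tilde\gamma_M\le n/H$. The first term of (1) is therefore at most $2\eta rn$, and the second is at most $2\eta rH$.

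For (c), the right side of (8) is at most $2\eta rH(1-\pi(\mathcal C))$. Apply Theorem 3 with $\omega=1$. ∎
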